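# The critical number of parameters for expectile estimators in a high-dimensional linear model with heavy-tailed errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many error moments are needed for the asymptotic normality of the expectile and adaptive LASSO expectile estimators in a linear model with $n^c$ parameters, $c<1$, and a bounded, well-conditioned deterministic design. For least squares, two moments suffice whatever the value of $c$. For any other expectile index, and errors with a bounded density and moment index $\alpha\ge2$, we show that there is a threshold at $c=1-1/\alpha$. Below it, every contrast is asymptotically normal at the rate $n^{-1/2}$ around a deterministic centre. Above it, we construct bounded orthogonal designs on which no centring restores this rate and some contrast is not normal under any normalization. At the threshold, the worst rate jumps from $n^{-1/2}$ to $n^{-1/2+1/(2\alpha)}$. In particular, the customary assumption of four moments corresponds to $n^{3/4}$ parameters.

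## 1. Introduction

This paper concerns the interaction between the tails of the errors and the number of parameters in expectile regression. The expectile method of Newey and Powell (1987) is often recommended for asymmetric or heavy-tailed errors. Its loss is piecewise quadratic, so one might expect it to need the same moments as least squares (LS). This is true in fixed dimension. We show that it is false when the dimension grows, and we find the number of moments required.

We work with the linear model
$$
Y_i=\mathbf X_i^t\beta^0+\varepsilon_i,\qquad i=1,\dots,n,
$$
where the $\mathbf X_i\in\mathbb R^p$ are deterministic. Let $\mathcal A\equiv\{j;\ \beta^0_j\ne0\}$ and $p_0\equiv|\mathcal A|\ge1$. Both $p$ and $p_0$ may depend on $n$. The matrix $\Upsilon_{n,\mathcal A}\equiv n^{-1}\sum_i\mathbf X_{i,\mathcal A}\mathbf X_{i,\mathcal A}^t$ is always supposed invertible.

Fix $\tau\in(0,1)$ and put $\kappa\equiv2\tau-1$. The expectile loss and its derivatives are
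$$
\rho_\tau(x)=|\tau-\mathbb 1_{x<0}|\,x^2,\qquad g(x)=x+\kappa|x|,\qquad h(x)=1+\kappa(\mathbb 1_{x\ge0}-\mathbb 1_{x<0}).
$$
For the errors we assume:

**(A1)** The $\varepsilon_i$ are i.i.d. copies of a variable $\varepsilon$ which has a bounded density and satisfies $\mathbb E[\varepsilon^2]<\infty$ and $\mathbb E[g(\varepsilon)]=0$.

Their tails are measured by the *moment index*
$$
\alpha\equiv\sup\{\alpha'>0;\ \mathbb E|\varepsilon|^{\alpha'}<\infty\}\in[2,\infty].
$$
For the design we will use:

**(A2)** The eigenvalues of $n^{-1}\sum_i\mathbf X_i\mathbf X_i^t$ lie in a fixed interval $[m_0,M_0]\subset(0,\infty)$.

**(A3)** $\max_i\|\mathbf X_i\|_\infty\le M$ for a constant $M$.

Let $Q_n(\beta)\equiv\sum_i\rho_\tau(Y_i-\mathbf X_i^t\beta)$. The expectile estimator $\widetilde\beta_n$ minimizes $Q_n$. The *oracle estimator* $\beta^*_n$ minimizes $Q_n$ among the vectors supported by $\mathcal A$. With the penalty of Zou (2006), the adaptive LASSO expectile estimator $\widehat\beta_n$ minimizes
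$$
R_n(\beta)\equiv Q_n(\beta)+n\lambda_n\sum_{j=1}^p\widehat\omega_{n,j}|\beta_j|,\qquad \widehat\omega_{n,j}=|\widetilde\beta_{n,j}|^{-\gamma},\quad\gamma>0 .
$$
Its support is denoted by $\widehat{\mathcal A}_n$. The oracle properties consist of sparsity, $\mathbb P[\widehat{\mathcal A}_n=\mathcal A]\to1$, and of a normal limit at $\beta=\widehat\beta_n$ for the standardized contrasts
$$
Z_n(u;\beta)\equiv n^{1/2}\big(u^t\Upsilon_{n,\mathcal A}^{-1}u\big)^{-1/2}u^t(\beta-\beta^0)_{\mathcal A},\qquad u\in\mathbb R^{p_0}\setminus\{0\}.
$$

For fixed $p$ these properties are due to Liao et al. (2019). Ciuperca (2018) studies $p=O(n^c)$, $c<1$, for errors with four moments. That paper assumes $(p/n)^{1/2}\max_i\|\mathbf X_i\|_2\to0$. Since (A2) gives $\max_i\|\mathbf X_i\|_2^2\ge m_0p$, this assumption forces $p^2/n\to0$. Alcaraz and Ciuperca (2022, Theorem 4.5) state a normal limit for $c\in[1/2,1]$, again with four moments. Gu and Zou (2016) treat penalized expectile regression with sub-Gaussian errors. Zhao et al. (2018) give moment conditions sufficient for selection by SCAD, and Man et al. (2022) modify the loss to resist heavy tails.

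For LS, Huber (1973, Proposition 2.2) showed that a finite variance and a vanishing maximal leverage make every contrast asymptotically normal. Under (A2) and (A3) this covers all $c<1$. For M-estimators with a smooth score, the expansions of Portnoy (1985) and Mammen (1989) reach $c<2/3$, while the general theory of Gauss and Nagler (2024) reaches $c<1/2$. With $p$ proportional to $n$, Lei et al. (2018) prove normality of coordinates around their expectation. They require a smooth loss, sub-Gaussian errors and additional design conditions. Louart (2026) treats smooth losses and random data satisfying a Poincaré inequality. To our knowledge, the trade-off between moments and dimension has not been determined, and no failure of normality caused by it is known.

We prove that the critical exponent is $c=1-1/\alpha$ for every $\tau\ne1/2$. Equivalently, $n^c$ parameters require about $\max\{2,1/(1-c)\}$ moments. The positive result allows the kink of $g$ and polynomial tails, and it exceeds the range $c<2/3$ as soon as $\alpha>3$. The negative result concerns fluctuations and is unrelated to the familiar bias of order $p/n$.

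We write $\|\cdot\|$ for the Euclidean and operator norms and $e_i$ for the coordinate vectors. The functions $g$ and $h$ act on vectors coordinate by coordinate. The letter $C$ stands for constants independent of $n$. Section 2 treats the case $c<1-1/\alpha$ and Section 3 the case $c>1-1/\alpha$. The proofs are collected in Section 4.

## 2. Case $c<1-1/\alpha$, parameter number below the threshold

Let $\mathbb X_{\mathcal A}$ be the $n\times p_0$ matrix of active variables, $V$ its column space and $P$ the orthogonal projection on $V$. The maximal leverage is $\ell_n\equiv\max_iP_{ii}$. Our first theorem needs only one design assumption:

**(A4)** There exist $T_n\ge1$ such that $n\,\mathbb P[|\varepsilon|>T_n]\to0$ and $\ell_nT_n(\log n)^9\to0$.

Up to the logarithm, (A4) says that the largest leverage times the largest error tends to zero.

We call the design *homogeneous* if any observation can be sent to any other by a permutation of the observations which preserves $V$. Regular two-level factorial designs and trigonometric regression on a regular grid are examples. Put $\sigma_\tau^2\equiv\operatorname{Var}[g(\varepsilon)]/\mathbb E^2[h(\varepsilon)]$.

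**Theorem 2.1.** *Suppose that (A1) and (A4) hold, and let $u_n\in\mathbb R^{p_0}\setminus\{0\}$. Then:*

*(i) There are deterministic $\mu_n$ and $s_n$, with $s_n$ bounded away from $0$ and $\infty$, such that*
$$
\frac{Z_n(u_n;\beta_n^*)-\mu_n}{s_n}\xrightarrow[n\to\infty]{\mathcal L}\mathcal N(0,1).
$$

*(ii) If $\ell_n^2p_0\to0$, then $s_n\to\sigma_\tau$. If $\ell_np_0\to0$, then also $\mu_n\to0$.*

*(iii) If the design is homogeneous, then $s_n\to\sigma_\tau$, and $\mu_n=0$ whenever $u_n^t\Upsilon_{n,\mathcal A}^{-1}\sum_i\mathbf X_{i,\mathcal A}=0$.*

The quantities $\mu_n$ and $s_n$ are given in (14) below. Claim (i) is the main one. Claim (ii) connects it with the classical limit and agrees with the order of the bias found for smooth scores by Huber (1973) and Mammen (1989). If the active variables include an intercept, the last condition of (iii) holds for every contrast of the slopes.

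The next theorem carries these conclusions over to the penalized estimator.

**Theorem 2.2.** *Suppose that (A1) and (A2) hold, that $p=O(n^c)$ with $0\le c<1$, that $\min_{j\in\mathcal A}|\beta_j^0|$ is bounded away from zero, and that*
$$
(np_0)^{1/2}\lambda_n\to0,\qquad \lambda_nn^{(1-c)(1+\gamma)/2}\to\infty. \tag{1}
$$
*Then:*

*(i) $\mathbb P[\widehat{\mathcal A}_n=\mathcal A]\to1$ and $\|\widehat\beta_n-\beta_n^*\|=o_{\mathbb P}(n^{-1/2})$.*

*(ii) If moreover (A3) holds and $c<1-1/\alpha$, then (A4) holds, and all conclusions of Theorem 2.1 are valid for $\widehat\beta_n$.*

**Remark 2.1.**

1) Conditions (1) are compatible when $\gamma>2c/(1-c)$, which is the condition of Zou and Zhang (2009) for LS.

2) Sparsity needs only two moments. The moment index enters through the limit law alone.

3) If all moments exist, then every $c<1$ is allowed.

4) Theorem 2.1 involves only the active variables. It therefore applies, even for $p>n$, to any estimator whose standardized contrasts differ by $o_{\mathbb P}(1)$ from those of $\beta_n^*$.

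5) In general $\mu_n$ and $s_n$ depend on the law of $\varepsilon$. We do not consider their estimation.

## 3. Case $c>1-1/\alpha$, parameter number above the threshold

We now show that the exponent of Theorem 2.2(ii) cannot be improved, for any error law and any $\tau\neq1/2$.

**Theorem 3.1.** *Suppose that (A1) holds, $\tau\ne1/2$ and $\alpha<\infty$. Let $1-1/\alpha<c<1$ and $0<\nu<1/(2\alpha)$. For $n$ in an infinite set $\mathcal I$, there exist a design with*
$$
p=p_0=\lfloor n^c\rfloor,\qquad n^{-1}\sum_{i=1}^n\mathbf X_i\mathbf X_i^t=I_p,\qquad \max_i\|\mathbf X_i\|_\infty\le2,
$$
*and unit vectors $u_n,u_n'$ with the following properties.*

*(i) The law of $Z_n(u_n;\beta_n^*)$ is symmetric about zero, and along $\mathcal I$,*
$$
\sup_{x\in\mathbb R}\ \mathbb P\Big[\,|Z_n(u_n;\beta_n^*)-x|\le n^{1/(2\alpha)-\nu}\Big]\longrightarrow0 .
$$
*The same convergence holds for $\widehat\beta_n$ under the assumptions of Theorem 2.2(i).*

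*(ii) The law of $Z_n(u_n';\beta_n^*)$ is at Kolmogorov distance at least $1/20$ from every normal law.*

*If $\log\mathbb P[|\varepsilon|>t]/\log t\to-\alpha$ as $t\to\infty$, then $\mathcal I$ can be taken to contain all large $n$.*

On these designs the leverage is at most $4p/n$. Hence, with the same errors, every LS contrast is asymptotically normal around its expectation at the rate $n^{-1/2}$.

The difference comes from the term $\kappa|x|$ in the score. An error much larger than the inverse leverage displaces the fit on a whole group of observations. Even when these displacements have balanced signs, their absolute values act on the next coefficient, which displaces another group. In our design the groups form a tree, so that one such error in any of a very large number of leaves is felt at the root.

The exponent $1/(2\alpha)$ is the exact size of the jump at the threshold, as the following upper bound shows.

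**Theorem 3.2.** *Suppose that (A1)–(A3) hold and $p=O(n^c)$, with $1-1/\alpha\le c<1$. For any nonzero $u_n$ there are deterministic $\mu_n$ such that, for all $\nu>0$,*
$$
Z_n(u_n;\beta_n^*)-\mu_n=O_{\mathbb P}\Big(n^{\frac1{2\alpha}+(\alpha-\frac12)(c-1+\frac1\alpha)+\nu}\Big).
$$

**Remark 3.1.**

1) Under (A1), four moments suffice for every $c<3/4$. For each $c>3/4$ they do not: take a Student law with $\alpha\in(4,1/(1-c))$ degrees of freedom, shifted to have zero $\tau$-expectile.

2) No finite number of moments suffices for all $c<1$. A statement such as Theorem 4.5(ii) of Alcaraz and Ciuperca (2022) therefore needs a restriction on $c$ or on the design, even after recentring.

3) The worst-case growth exponent of the recentred contrasts is $0$ for $c<1-1/\alpha$. It tends to $1/(2\alpha)$ as $c$ decreases to $1-1/\alpha$.

4) We do not decide asymptotic normality at $c=1-1/\alpha$ itself, except when (A4) holds there.

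## 4. Proofs

We begin with some deterministic facts. Write $\ell=\ell_n$ and $K=1/(1-|\kappa|)$. All difference quotients of $g$ lie in $[1/K,2]$.

For $y\in\mathbb R^n$, let $\theta(y)$ minimize $\sum_i\rho_\tau(y_i-\theta_i)$ over $\theta\in V$. Put $r(y)=y-\theta(y)$ and $w(y)=h(r(y))$. The point $\theta(y)$ is the unique solution in $V$ of $Pg(y-\theta)=0$. With $\boldsymbol\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$, we have
$$
Z_n(u;\beta_n^*)=a^t\theta(\boldsymbol\varepsilon), \tag{2}
$$
where $a$ is the unit vector in the direction of $\mathbb X_{\mathcal A}\Upsilon_{n,\mathcal A}^{-1}u$. Every unit vector of $V$ arises in this way. The strong monotonicity of $g$ gives
$$
\|\theta(y)-\theta'\|\le K\|Pg(y-\theta')\|,\qquad \theta'\in V. \tag{3}
$$

For $w\in[1/K,2]^n$, put $W=\operatorname{diag}(w)$ and $G[w]=\mathbb X_{\mathcal A}(\mathbb X_{\mathcal A}^tW\mathbb X_{\mathcal A})^{-1}\mathbb X_{\mathcal A}^t$. Then $G[w]=PG[w]P$, and its eigenvalues on $V$ lie in $[1/2,K]$. Hence $|G[w]_{ik}|\le K(P_{ii}P_{kk})^{1/2}$, and $\|G[w]a\|_\infty\le K\ell^{1/2}$ for every unit vector $a$. We also have
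$$
G[w']-G[w]=G[w](W-W')G[w']. \tag{4}
$$
Given $y$ and $y'$, let $\widehat w_m(y,y')$ be the difference quotient of $g$ between $r_m(y)$ and $r_m(y')$, or $w_m(y)$ if these two residuals coincide. Subtracting the normal equations gives
$$
\theta(y')-\theta(y)=G[\widehat w]\,\widehat W(y'-y). \tag{5}
$$

We use the Efron–Stein inequality (Efron and Stein, 1981; Steele, 1986). If $\xi$ has independent coordinates and $\xi^{(i)}$ is obtained by replacing $\xi_i$ with an independent copy $\xi_i'$, then
$$
\operatorname{Var}f(\xi)\le\frac12\sum_i\mathbb E\big(f(\xi^{(i)})-f(\xi)\big)^2\le\sum_i\mathbb E\Big[\big(f(\xi^{(i)})-f(\xi)\big)^2\mathbb 1_{|\xi_i|\le|\xi_i'|}\Big]. \tag{6}
$$
The second inequality follows by exchanging $\xi_i$ and $\xi_i'$.

### 4.1. Proofs of the results of Section 2

In the next two lemmas we assume (A1) and
$$
T\ge1,\qquad \mathbb P[|\varepsilon|\le T]\to1,\qquad \ell\,T(\log n)^9\to0. \tag{7}
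$$
We denote by $\bar\varepsilon$ a vector of $n$ independent variables with the law of $\varepsilon$ conditioned on $|\varepsilon|\le T$. Their densities and second moments are bounded uniformly in large $n$.

For a unit vector $a\in V$ and $y\in[-T,T]^n$, put $A(y)=G[w(y)]a$ and
$$
\delta_i(y)=\sup_{y'}\big|\big(G[\widehat w(y,y')]a\big)_i-A_i(y)\big|,
$$
where $y'\in[-T,T]^n$ differs from $y$ only in coordinate $i$.

**Lemma 4.1.** *Uniformly in $a$, we have $\mathbb E\sum_{i=1}^n\delta_i(\bar\varepsilon)^2\to0$.*

The difficulty is that changing one observation changes the signs of other residuals, and these signs determine $G$. We resolve this circularity by a self-improving estimate followed by a continuity argument. This scheme is borrowed from the proofs of local laws for random matrices (see Erdős et al., 2013).

**Proof.** Throughout, $n$ is large, and inequalities between matrices are entrywise. All sets considered are semialgebraic, hence measurable.

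*Step 1: an envelope for $G$.* Put $v_0=\ell^{1/2}a$ and $v_i=Pe_i$ for $1\le i\le n$. Extend $G[w]$ to the indices $0,\dots,n$ by $G_{ik}=v_i^tG[w]v_k$. Since $\|v_i\|^2\le\ell$, we have $\sum_{k=0}^nG_{ik}^2\le2K^2\ell$. For $G=G[w(y)]$, define
$$
\Pi_{ik}=\frac{G_{ik}^2}{8K^2\ell}+\frac1{4(n+1)},\qquad N=\sum_{j\ge1}\Pi^j,\qquad \Gamma_{ik}=(8K^2\ell N_{ik})^{1/2}.
$$
These are symmetric matrices with positive entries, depending on $y$. The row sums of $\Pi$ are at most $1/2$, so those of $N$ are at most $1$. Thus $|G|\le\Gamma$ and $\sum_k\Gamma_{ik}^2\le8K^2\ell$.

Let $q=\lceil20\log n\rceil$. The entries of $\Pi^j$ are at most $2^{-j}$, and $\sum_{j>q}(j-1)2^{-j}\le1/(4(n+1))$. Therefore
$$
N^2=\sum_{j\ge2}(j-1)\Pi^j\le qN .
$$
For $\psi_m^{ik}\equiv\Gamma_{im}\Gamma_{mk}/\Gamma_{ik}$, this bound and the Cauchy–Schwarz inequality give
$$
\sum_m(\psi^{ik}_m)^2\le8K^2\ell q,\qquad \sum_m\psi^{ik}_m\Gamma_{mj}\le8K^2\ell q^{1/2}. \tag{8}
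$$

For a large constant $C_1$, set
$$
D=8(q+1)T,\qquad \phi=C_1q^{3/2}(\ell T+\ell^{1/2}),\qquad \eta=8(q+1)\phi .
$$
By (7), $\eta q^2\to0$. By (8), we may suppose that $\psi_m^{ik}\le\phi/(2q)$. Define
$$
\Phi(y)=\max_{0\le i,k\le n}\ \max_{1\le j\le n}\ \sum_{m=1}^n\psi_m^{ik}(y)\,\mathbb 1_{|r_m(y)|\le D\Gamma_{mj}(y)}
$$
and $\mathcal G=\{y\in[-T,T]^n;\ \Phi(y)\le\phi\}$. Let $\mathcal G^+$ be the set of points of $[-T,T]^n$ which differ in at most one coordinate from a point of $\mathcal G$.

*Step 2: stability around a point of $\mathcal G$.* Let $y\in\mathcal G$, and let $y'\in[-T,T]^n$ agree with $y$ outside a nonempty set $S$ with $|S|\le q+1$. Unprimed matrices are evaluated at $y$. Put
$$
F=S\cup\{m;\ |r_m(y)|\le D\Gamma_{mj}\text{ for some }j\in S\}.
$$
Then $\sum_{m\in F}\psi_m^{ik}\le2(q+1)\phi=\eta/4$.

Let $w'\in[1/K,2]^n$ agree with $w(y)$ outside $F$, and put $\varrho=\max_{i,k}|G[w']_{ik}|/\Gamma_{ik}$. By (4),
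$$
|G[w']_{ik}-G_{ik}|\le2\varrho\sum_{m\in F}\Gamma_{im}\Gamma_{mk}\le\tfrac12\varrho\eta\,\Gamma_{ik}.
$$
Thus $\varrho\le1+\varrho\eta/2$, so $\varrho\le2$ and
$$
|G[w']-G|\le\eta\,\Gamma. \tag{9}
$$

We claim that no residual outside $F$ changes sign between $y$ and $y'$. Modify the problem by replacing $g$ with the linear function $x\mapsto w_m(y)x$ in each coordinate $m\notin F$. The modified problem is strongly convex, and its solution at $y$ is $\theta(y)$. Let $\theta'$ be its solution at $y'$. As in (5), we have $\theta'-\theta(y)=G[w']W'(y'-y)$ for some $w'$ which agrees with $w(y)$ outside $F$. For $m\notin F$, (9) gives
$$
|\theta'_m-\theta_m(y)|\le8T\sum_{j\in S}\Gamma_{mj}\le D\max_{j\in S}\Gamma_{mj}<|r_m(y)|.
$$
So $y'_m-\theta'_m$ has the sign of $r_m(y)$. Hence $\theta'$ also solves the original equations at $y'$, that is, $\theta'=\theta(y')$. The claim follows.

Consequently (9) applies both to $w'=\widehat w(y,y')$ and to $w'=w(y')$. The first choice gives $\delta_i(y)\le\eta\,\ell^{-1/2}\Gamma_{0i}$, and therefore
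$$
\sum_i\delta_i(y)^2\le8K^2\eta^2,\qquad y\in\mathcal G. \tag{10}
$$
The second choice gives $|\Pi'-\Pi|\le3\eta N$, where primes denote evaluation at $y'$. Now $N'-N=(I+N)(\Pi'-\Pi)(I+N')$. With $\varrho'=\max(1,\max_{i,k}N'_{ik}/N_{ik})$, the bound $N^2\le qN$ yields
$$
|N'-N|\le3\eta(1+q)^2\varrho'N\le\tfrac14\varrho'N.
$$
Hence $\varrho'\le4/3$ and
$$
\tfrac23N(y)\le N(y')\le\tfrac43N(y). \tag{11}
$$

*Step 3: a point near $\mathcal G$ is very likely in $\mathcal G$.* Let $|S|\le q$ and fix the coordinates outside $S$. By (5), the map $y_S\mapsto\theta_S(y)$ is Lipschitz with constant $2Kq\ell\le1/2$. So $y_S\mapsto r_S(y)$ is injective, with a $2$-Lipschitz inverse. It follows that, given $\bar\varepsilon_{S^c}$, the vector $r_S(\bar\varepsilon)$ has a density bounded by $C^{|S|}$.

Fix $i,k,j$. Write $\psi_m=\psi_m^{ik}$, $I_m=\mathbb 1_{|r_m|\le D\Gamma_{mj}}$ and $U=\sum_m\psi_mI_m$. Since $\psi_m\le\phi/(2q)$, the event $U\ge\phi$ implies
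$$
\sum_{m_1,\dots,m_q\ \text{distinct}}\ \prod_{l=1}^q\psi_{m_l}I_{m_l}\ge(\phi/2)^q. \tag{12}
$$
Fix $S=\{m_1,\dots,m_q\}$, and obtain $\tilde\varepsilon$ from $\bar\varepsilon$ by resampling the coordinates in $S$. If $\bar\varepsilon\in\mathcal G^+$, both vectors differ in at most $q+1$ coordinates from the same point of $\mathcal G$. By (11), the entries of $\Gamma(\bar\varepsilon)$ and $\Gamma(\tilde\varepsilon)$ then agree within a factor $2$. Thus
$$
\mathbb 1_{\mathcal G^+}(\bar\varepsilon)\prod_{m\in S}\psi_m(\bar\varepsilon)I_m(\bar\varepsilon)\le\prod_{m\in S}8\psi_m(\tilde\varepsilon)\,\mathbb 1_{|r_m(\bar\varepsilon)|\le2D\Gamma_{mj}(\tilde\varepsilon)} .
$$
Condition on $\tilde\varepsilon$ and apply the density bound. The right-hand side has expectation at most $\mathbb E\prod_{m\in S}\big(CD\,\psi_m\Gamma_{mj}\big)(\tilde\varepsilon)$, where $C$ does not depend on $C_1$. Here $\tilde\varepsilon$ may be replaced by $\bar\varepsilon$, which has the same law. Summing over $m_1,\dots,m_q$ and using (8) and (12), we get
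$$
\mathbb P[\bar\varepsilon\in\mathcal G^+,\ U\ge\phi]\le\Big(\frac{16CK^2D\ell q^{1/2}}{\phi}\Big)^q\le e^{-q},
$$
provided $C_1$ is large enough. A union bound over $i,k,j$ gives
$$
\mathbb P[\bar\varepsilon\in\mathcal G^+,\ \Phi(\bar\varepsilon)\ge\phi]\le n^{-16}. \tag{13}
$$

*Step 4: continuity from least squares.* Replace $\kappa$ by $\vartheta\kappa$, $0\le\vartheta\le1$, keeping $K$, $D$ and $\phi$ unchanged. The previous steps hold uniformly in $\vartheta$. Let $\pi_\vartheta=\mathbb P[\Phi_\vartheta(\bar\varepsilon)\le\phi]$. The first inequality of (6), applied to the indicator of $\mathcal G$, and (13) give
$$
\pi_\vartheta(1-\pi_\vartheta)\le n\,\mathbb P[\bar\varepsilon\in\mathcal G^+\setminus\mathcal G]\le n^{-15}.
$$
So each $\pi_\vartheta$ is within $2n^{-15}$ of $0$ or of $1$. For $\vartheta=0$, the matrix $\Gamma$ is deterministic. Step 3 then applies without the restriction to $\mathcal G^+$, and gives $\pi_0\ge1-n^{-16}$.

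Fix $\vartheta_0$. At this value each $r_m(\bar\varepsilon)$ has a density and $\Gamma$ takes finitely many values. Hence, almost surely, $r_m\ne0$ and $|r_m|\ne D\Gamma_{mj}$ for all $m,j$. By (3), the residuals are continuous in $\vartheta$. Therefore $\Phi_\vartheta(\bar\varepsilon)\to\Phi_{\vartheta_0}(\bar\varepsilon)$ almost surely as $\vartheta\to\vartheta_0$, and by (13),
$$
\limsup_{\vartheta\to\vartheta_0}|\pi_\vartheta-\pi_{\vartheta_0}|\le\mathbb P[\Phi_{\vartheta_0}(\bar\varepsilon)=\phi]\le n^{-16}.
$$
The set $\{\vartheta;\ \pi_\vartheta>1/2\}$ is thus nonempty, open and closed in $[0,1]$. We conclude that $\pi_1\ge1-2n^{-15}$.

Since always $\delta_i\le2K$, (10) gives $\mathbb E\sum_i\delta_i^2\le8K^2\eta^2+8K^2n^{-14}\to0$. ∎

Now define
$$
\begin{gathered}
b=\mathbb E\,\theta(\bar\varepsilon),\qquad \bar w_k=\mathbb E\,h(\bar\varepsilon_k-b_k),\qquad \bar a=G[\bar w]a,\\
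\mu_n=a^tb,\qquad s_n^2=\sum_k\bar a_k^2\operatorname{Var}g(\bar\varepsilon_k-b_k).
\end{gathered} \tag{14}
$$

**Lemma 4.2.** *Uniformly in the unit vector $a\in V$,*
$$
\operatorname{Var}\big[a^t\theta(\bar\varepsilon)\big]\le C,\qquad \operatorname{Var}\big[a^t\theta(\bar\varepsilon)-\bar a^tg(\bar\varepsilon-b)\big]\to0 .
$$
*In particular, $\operatorname{Var}\theta_k(\bar\varepsilon)\le CP_{kk}$ for every $k$.*

**Proof.** Let $\Delta_i=\bar\varepsilon_i'-\bar\varepsilon_i$ and $\widehat w=\widehat w(\bar\varepsilon,\bar\varepsilon^{(i)})$. Below, $\theta$, $w$, $A$ and $\delta_i$ are evaluated at $\bar\varepsilon$, so they are independent of $\bar\varepsilon_i'$. On the event appearing in (6), we have $|\Delta_i|\le2|\bar\varepsilon_i'|$.

By (5), the increment of $a^t\theta$ equals $(G[\widehat w]a)_i\,\widehat w_i\Delta_i$. Hence (6) and Lemma 4.1 give
$$
\operatorname{Var}[a^t\theta]\le C\,\mathbb E\sum_i(A_i^2+\delta_i^2)\le C .
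$$
Taking $a$ proportional to $Pe_k$ gives the bound on $\operatorname{Var}\theta_k$.

Again by (5), the increment of $\theta_i$ is at most $2K\ell|\Delta_i|$ in absolute value. By the definition of $\widehat w_i$, it follows that
$$
\big|\widehat w_i\Delta_i-g(\bar\varepsilon_i'-b_i)+g(\bar\varepsilon_i-b_i)\big|\le C\big(|\theta_i-b_i|+\ell|\Delta_i|\big).
$$
So the increment of $a^t\theta-\bar a^tg(\bar\varepsilon-b)$ is bounded by
$$
2|\Delta_i|\big(\delta_i+|A_i-\bar a_i|\big)+C|\bar a_i|\big(|\theta_i-b_i|+\ell|\Delta_i|\big).
$$
By (6), the second variance in the lemma is at most $C\big(\mathbb E\sum_i\delta_i^2+\mathbb E\|A-\bar a\|^2+\ell\big)$.

It remains to bound the middle term. The variables $w_k^0=h(\bar\varepsilon_k-b_k)$ are independent, with means $\bar w_k$. By (4),
$$
\|A-\bar a\|\le K\|P(\bar W-W^0)\bar a\|+K\|(W^0-W)\bar a\| .
$$
For the first norm, $\mathbb E\|P(\bar W-W^0)\bar a\|^2=\sum_kP_{kk}\bar a_k^2\operatorname{Var}w_k^0\le C\ell$. For the second, $w_k\ne w_k^0$ implies $|\bar\varepsilon_k-b_k|\le|\theta_k-b_k|$. Thus
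$$
\mathbb P[w_k\ne w_k^0]\le\mathbb P\big[|\bar\varepsilon_k-b_k|\le\ell^{1/3}\big]+\mathbb P\big[|\theta_k-b_k|>\ell^{1/3}\big]\le C\ell^{1/3}.
$$
Hence $\mathbb E\|A-\bar a\|^2\le C\ell^{1/3}\to0$. ∎

**Proof of Theorem 2.1.**

*(i)* Take $T=T_n$. Construct $\bar\varepsilon$ from $\boldsymbol\varepsilon$ by replacing each coordinate outside $[-T,T]$ with an independent draw from the conditioned law. By (A4), $\mathbb P[\bar\varepsilon\ne\boldsymbol\varepsilon]\to0$. Relation (2) and Lemma 4.2 give
$$
Z_n(u_n;\beta_n^*)-\mu_n=\sum_k\bar a_k\big(g(\bar\varepsilon_k-b_k)-\mathbb E\,g(\bar\varepsilon_k-b_k)\big)+o_{\mathbb P}(1).
$$
We have $1/2\le\|\bar a\|\le K$. The ratio $\operatorname{Var}g(\bar\varepsilon_k-b_k)/\operatorname{Var}\bar\varepsilon_k$ lies in $[K^{-2},4]$, and $\operatorname{Var}\bar\varepsilon_k\to\operatorname{Var}\varepsilon>0$. So $s_n$ is bounded away from $0$ and $\infty$.

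The centred variables in the sum are bounded by $2|\bar\varepsilon_k|+2\mathbb E|\bar\varepsilon_k|$, so their squares are uniformly integrable. Since $\|\bar a\|_\infty\le K\ell^{1/2}\to0$, Lindeberg's theorem applies.

*(ii)* The function $\bar g(x)=\mathbb E\,g(\bar\varepsilon_1-x)$ satisfies $\bar g'\le-1/K$. Its derivative is Lipschitz because the density is bounded. The variable $\theta_k(\bar\varepsilon^{(k)})$ is independent of $\bar\varepsilon_k$, has the law of $\theta_k=\theta_k(\bar\varepsilon)$, and differs from $\theta_k$ by at most $2KP_{kk}|\Delta_k|$. With Lemma 4.2, this gives
$$
\mathbb E\,g(\bar\varepsilon_k-\theta_k)=\mathbb E\,\bar g(\theta_k)+O(P_{kk})=\bar g(b_k)+O(P_{kk}).
$$
Since $\mathbb E\,g(\varepsilon)=0$, the Cauchy–Schwarz inequality gives $|\bar g(0)|\le C\,\mathbb P[|\varepsilon|>T]^{1/2}=o(n^{-1/2})$. As $b\in V$ and $\sum_kP_{kk}^2\le\ell p_0$, we obtain
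$$
0=b^t\,\mathbb E\,g(\bar\varepsilon-\theta)\le-\|b\|^2/K+\|b\|\big(C(\ell p_0)^{1/2}+o(1)\big).
$$
Therefore
$$
|\mu_n|\le\|b\|\le C(\ell p_0)^{1/2}+o(1),\qquad \|b\|_\infty\le\ell^{1/2}\|b\|. \tag{15}
$$
Whenever $\|b\|_\infty\to0$, we have $\bar w_k\to\mathbb E\,h(\varepsilon)$ and $\operatorname{Var}g(\bar\varepsilon_k-b_k)\to\operatorname{Var}g(\varepsilon)$ uniformly in $k$, and so $s_n\to\sigma_\tau$. Both assertions now follow from (15).

*(iii)* The map $\theta$ commutes with every permutation which preserves $V$. So all coordinates of $b$ are equal, and (15) gives $\|b\|_\infty=n^{-1/2}\|b\|\to0$. The condition on $u_n$ says that $\sum_ia_i=0$, which gives $\mu_n=0$. ∎

**Proof of Theorem 2.2.**

*(i)* We use the usual comparison with the restricted minimizer, as in Zou and Zhang (2009). Apply (3) with $\theta'=0$ to the full design and to the active design. With (A1) and (A2), this shows that $\widetilde\beta_n$ and $\beta_n^*$ are within $O_{\mathbb P}(n^{(c-1)/2})$ of $\beta^0$. Hence
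$$
\max_{j\in\mathcal A}\widehat\omega_{n,j}=O_{\mathbb P}(1),\qquad \max_{j\notin\mathcal A}\widehat\omega_{n,j}^{-1}=O_{\mathbb P}(n^{(c-1)\gamma/2}).
$$
The gradient of $Q_n$ is strongly monotone with constant $nm_0/K$ and Lipschitz with constant $2nM_0$.

Let $\beta^\circ$ minimize $R_n$ among the vectors supported by $\mathcal A$. Its optimality conditions give
$$
\|\beta^\circ-\beta_n^*\|\le Km_0^{-1}\lambda_n\|\widehat\omega_{n,\mathcal A}\|=o_{\mathbb P}(n^{-1/2}).
$$
Consequently
$$
\|\nabla Q_n(\beta^\circ)\|\le2nM_0\|\beta^\circ-\widetilde\beta_n\|=O_{\mathbb P}(n^{(1+c)/2}).
$$
By the second condition in (1), this is smaller than $n\lambda_n\min_{j\notin\mathcal A}\widehat\omega_{n,j}$ with probability tending to one. On that event $\beta^\circ$ satisfies the optimality conditions of the full problem, so $\widehat\beta_n=\beta^\circ$. Its active coordinates are nonzero with probability tending to one, by the lower bound on the $|\beta_j^0|$.

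*(ii)* By (A2) and (A3), $\ell_n\le M^2p/(m_0n)=O(n^{c-1})$. Choose $\alpha'$ with $1/(1-c)<\alpha'<\alpha$. Then $T_n=n^{1/\alpha'}$ satisfies (A4). By (i), $Z_n(u_n;\widehat\beta_n)-Z_n(u_n;\beta_n^*)=o_{\mathbb P}(1)$, which completes the proof. ∎

### 4.2. Proofs of the results of Section 3

**Proof of Theorem 3.1.**

*Step 1: the scales.* For an integer $L$, put $\delta=(\alpha-1)/(L+3\alpha)$, so that $1+L\delta=\alpha-3\alpha\delta$. Fix $L$ so large that
$$
\frac{1-2\delta}{\alpha(1+2\delta)}>1-c,\qquad \frac{1/2-2\alpha\delta}{\alpha(1+2\delta)}>\frac1{2\alpha}-\nu,\qquad 16\alpha\delta<1. \tag{16}
$$
The first inequality can be achieved because $c>1-1/\alpha$.

Define $t$ by $n=t^{\alpha(1+2\delta)}$. Put $B=\lceil t^\delta\rceil$ and $T=t^{1-2\delta}$. Choose powers of two, $d$ and $2^J$, with
$$
t/\log t\le d<2t/\log t,\qquad t^{4\alpha\delta}\le2^J<2t^{4\alpha\delta}.
$$

Let $\bar F(x)=\mathbb P[|\varepsilon|>x]$. The definition of $\alpha$ gives $\limsup_{x\to\infty}\log\bar F(x)/\log x=-\alpha$. Since $\bar F$ is monotone, we have $\bar F(t)=t^{-\alpha+o(1)}$ along an infinite set $\mathcal I$ of values of $n$. If the upper limit is a limit, this holds along all $n$. From now on $n\in\mathcal I$ is large.

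*Step 2: one tree.* Take a complete rooted tree of depth $L$ in which each internal vertex has $2B$ children. Each vertex owns two blocks of $d$ observations, called positive and negative. Identify each block with the group $\{-1,1\}^{\log_2d}$, and choose distinct nonconstant characters $\chi_1,\dots,\chi_B$ of this group. Attach $B$ children to each of the two blocks of an internal vertex, and label them by $\chi_1,\dots,\chi_B$.

To each vertex $v$ associate a column $z_v$ as follows:

- $z_v=1$ on the positive block of $v$, and $z_v=-1$ on its negative block;
- if $v$ is not the root, $z_v$ equals the label $\chi_v$ on the block to which $v$ is attached;
- $z_v=0$ elsewhere.

These columns are orthogonal and have squared norm at least $2d$. Each row meets at most $B+1$ of them. The number of rows and the maximal leverage of the tree therefore satisfy
$$
n_1=2d\sum_{l=0}^L(2B)^l=t^{\alpha-3\alpha\delta+o(1)},\qquad \ell\le\frac{B+1}{2d}=t^{\delta-1+o(1)} .
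$$
Thus $\ell T(\log n_1)^9\to0$ and $n_1\bar F(T)\le t^{-\alpha\delta+o(1)}\to0$. In particular Lemma 4.2 applies to one tree. Until the end of Step 4, the symbols $\theta$, $r$, $\boldsymbol\varepsilon$ and $\bar\varepsilon$ refer to this design with $n_1$ rows.

For each $v$ there is a permutation of the rows which preserves the column space and sends $z_v$ to $-z_v$. To see this, say that we *flip* a vertex when we exchange its two blocks together with the subtrees attached to them. For the root, a flip suffices. For another vertex $v$, choose a group element $x$ with $\chi_v(x)=-1$. Translate by $x$ the block to which $v$ is attached, and flip every vertex $v'$ attached to that block with $\chi_{v'}(x)=-1$. This permutes the columns up to sign and reverses $z_v$.

It follows that $z_v^t\theta$ has a symmetric law whenever the responses are i.i.d. In particular, $\mathbb E\,\theta(\bar\varepsilon)=0$. Put $a=(2d)^{-1/2}z_{\rm root}$ and $\xi=a^t\theta(\boldsymbol\varepsilon)$. Lemma 4.2 gives
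$$
\mathbb E\big(a^t\theta(\bar\varepsilon)\big)^2\le C,\qquad \max_k\mathbb E\,r_k(\bar\varepsilon)^2\le C. \tag{17}
$$
The variable $\xi$ is symmetric, and $\xi=O_{\mathbb P}(1)$ because $n_1\bar F(T)\to0$.

*Step 3: the response to one observation.* Let row $i$ belong to a leaf $v_0$, and let $v_0,\dots,v_L$ be the path to the root. Call *active* the block of $v_0$ containing $i$ and, for $l\ge1$, the block of $v_l$ to which $v_{l-1}$ is attached. Let $\tilde z_l=\pm z_{v_l}$ be equal to $1$ on the active block of $v_l$. For $y=se_i$, let $\sum_lx_l\tilde z_l$ be the expectile fit using only these $L+1$ columns.

This fit is $\theta(se_i)$. Indeed, let $v$ be off the path. The residuals vanish on the two blocks of $v$. On the block to which $v$ is attached, they are constant or a function of a single character different from $\chi_v$. Hence $z_v$ is orthogonal to the vector of scores, and all normal equations hold.

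For $1\le l\le L$, the normal equation of $\tilde z_l$, divided by $d$, reads
$$
\frac{g(-x_l+x_{l-1})+g(-x_l-x_{l-1})}2-g(x_l)+\frac{g(-x_{l+1}-x_l)-g(-x_{l+1}+x_l)}2=0,
$$
the last term being absent for $l=L$. That term has the form $-\zeta_lx_l$ with $0\le\zeta_l\le2$. Since $g(x)=x+\kappa|x|$, the equation becomes
$$
(2+\zeta_l)x_l=\kappa\big(|x_{l-1}|-|x_l|\big)_+ .
$$
Therefore $|x_l|\ge|\kappa||x_{l-1}|/5$. Similarly, the equation at the leaf is
$$
(2+\zeta_0)x_0=\big(g(s-x_0)-g(-x_0)\big)/d,
$$
with $0\le\zeta_0\le2$, and so $|x_0|\ge|s|/(4Kd)$. As $\kappa\ne0$ and $L$ is fixed, there is a constant $c_1>0$ such that
$$
|a^t\theta(se_i)|=(2d)^{1/2}|x_L|\ge c_1|s|\,d^{-1/2}. \tag{18}
$$
Moreover, $r(se_i)$ vanishes outside the set $\mathcal P_i$ of the $2d(L+1)$ rows owned by the path.

*Step 4: adding the noise.* We have $|g(x+x')-g(x)-g(x')|\le2\min(|x|,|x'|)$. Applying (3) at $y+se_i$, with $\theta'=\theta(y)+\theta(se_i)$, we get
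$$
\|\theta(y+se_i)-\theta(y)-\theta(se_i)\|\le2K\|r_{\mathcal P_i}(y)\|. \tag{19}
$$
For each leaf row $i$, let $E_i$ be the event that $|\varepsilon_i|>t$ and $|\varepsilon_k|\le T$ for all other rows $k$ of the tree. These events are disjoint, there are at least $n_1/2$ of them, and each has probability $(1-o(1))\bar F(t)$.

Conditionally on $E_i$, we can write $\boldsymbol\varepsilon=\bar\varepsilon+se_i$, with $|s|\ge t/2$ and $\bar\varepsilon$ having i.i.d. conditioned coordinates. By (18) and (19),
$$
|\xi|\ge\tfrac12c_1t\,d^{-1/2}-|a^t\theta(\bar\varepsilon)|-2K\|r_{\mathcal P_i}(\bar\varepsilon)\| .
$$
By (17), the last two terms have second moment $O(d)$, uniformly in $i$. Since $t/d\to\infty$, we get $\mathbb P[|\xi|>d^{1/2}\mid E_i]\to1$ uniformly in $i$. Therefore
$$
2^J\,\mathbb P\big[|\xi|>d^{1/2}\big]\ge\tfrac14\,2^Jn_1\bar F(t)=t^{\alpha\delta+o(1)}\longrightarrow\infty. \tag{20}
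$$

*Step 5: the full design.* Place $2^J$ copies of the tree on disjoint rows. They use $t^{\alpha+\alpha\delta+o(1)}=o(n)$ rows. The first inequality of (16) gives $B^2n/d=o(p)$, so the number $p'$ of their columns is $o(p)$. Divide the remaining rows into $p-p'$ groups, each with at least $n/(2p)$ rows, and add the indicators of these groups as columns. Scale all $p$ columns to have norm $n^{1/2}$.

The columns are orthogonal. A tree row has $L_1$ norm at most $(B+1)(n/(2d))^{1/2}=o(p^{1/2})$, and any other row has $L_1$ norm at most $(2p)^{1/2}$. Multiply the matrix on the right by the orthogonal discrete cosine matrix, whose entries are bounded by $(2/p)^{1/2}$. The result has the same column space, has Gram matrix $nI_p$, and has entries bounded by $2$. This is our design.

The minimization separates over the trees and the groups. So the root statistics $\xi_1,\dots,\xi_{2^J}$ are independent copies of $\xi$. Put $S_j=\xi_1+\dots+\xi_{2^j}$. By (2), for each $j\le J$ there is a unit vector $u$ such that $Z_n(u;\beta_n^*)=2^{-j/2}S_j$.

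*Proof of (i).* Let $u_n$ correspond to $j=J$. The law of $S_J$ is symmetric. Given the $|\xi_k|$, their signs are independent and uniform. By (20), the number of $k$ with $|\xi_k|>d^{1/2}$ tends to infinity in probability.

We use the lemma of Erdős (1945): a sum of $m$ fixed numbers of modulus greater than $\rho$, with independent uniform signs, lies in a given interval of length $2\rho$ with probability at most $m^{-1/2}$. It yields
$$
\sup_x\mathbb P\big[|S_J-x|\le d^{1/2}\big]\to0. \tag{21}
$$
By (16), $(d/2^J)^{1/2}=t^{1/2-2\alpha\delta+o(1)}$ eventually exceeds $2n^{1/(2\alpha)-\nu}$. This proves the claim for $\beta_n^*$. Theorem 2.2(i) then gives it for $\widehat\beta_n$.

*Proof of (ii).* Suppose that, for arbitrarily large $n\in\mathcal I$, each $S_j$, $0\le j\le J$, is within Kolmogorov distance $1/20$ of some law $\mathcal N(m_j,\sigma_j^2)$. Since $S_0=O_{\mathbb P}(1)$, we have $\sigma_0\le C$.

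The variable $S_{j+1}$ is the sum of two independent copies of $S_j$. So $\mathcal N(2m_j,2\sigma_j^2)$ and $\mathcal N(m_{j+1},\sigma_{j+1}^2)$ are within distance $3/20$, and their masses on any interval differ by at most $0.3$. The interval $[2m_j-\sqrt2\sigma_j,\,2m_j+\sqrt2\sigma_j]$ has mass above $0.68$ under the first law. If $\sigma_{j+1}>4\sigma_j$, it would have mass below $0.29$ under the second. Hence $\sigma_{j+1}\le4\sigma_j$.

By (16), it follows that $\sigma_J\le C4^J=O(t^{8\alpha\delta})=o(d^{1/2})$. Then $\mathbb P[|S_J-m_J|\le d^{1/2}]\ge0.9-o(1)$, which contradicts (21). So for every large $n\in\mathcal I$, some $S_j$ is at distance at least $1/20$ from all normal laws. We take $u_n'$ to be the corresponding vector. ∎

**Proof of Theorem 3.2.** As before, $\ell=O(n^{c-1})$, so $T=n^{1-c}(\log n)^{-10}$ satisfies (7). Couple $\bar\varepsilon$ with $\boldsymbol\varepsilon$ as in the proof of Theorem 2.1, and take $\mu_n$ from (14). By Lemma 4.2, $a^t\theta(\bar\varepsilon)-\mu_n=O_{\mathbb P}(1)$. By (5),
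$$
\big|a^t\theta(\boldsymbol\varepsilon)-a^t\theta(\bar\varepsilon)\big|\le4K\ell^{1/2}\sum_{i=1}^n|\varepsilon_i|\mathbb 1_{|\varepsilon_i|>T}.
$$
For any $\alpha'\in(1,\alpha)$, the right-hand side has expectation at most $Cn\ell^{1/2}T^{1-\alpha'}$. Taking $\alpha'$ close to $\alpha$ makes this $O(n^{1-(1-c)(\alpha-1/2)+\nu})$, which is the announced order. ∎
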